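# A Short Proof of the Air-CoKD Convergence Bound in Terms of the Logits Aggregation Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Air-CoKD is a collaborative learning scheme in which devices distill from class probabilities averaged over a wireless channel. Its main convergence theorem bounds each device's optimality gap in terms of the mean square error (MSE) of this average. It assumes a smooth, strongly convex loss, bounded gradient variance, and model outputs that are bounded away from zero and have a bounded Jacobian. This paper proves the bound, with smaller constants, by a triangle inequality and one completion of a square. The argument covers both the Kullback-Leibler (KL) loss and its quadratic surrogate. With the exact MSE, the bound holds for every transceiver setting. With the closed form originally given for the MSE, it holds whenever the mean effective gain is at most one, which the Air-CoKD optimization algorithm guarantees. A counterexample shows that the closed-form version is false for unrestricted settings. A non-convex bound follows from the same inequality and has the original constant at the largest admissible learning rate.**

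***Index Terms*—Collaborative machine learning, knowledge distillation, over-the-air computation, biased stochastic gradients, convergence analysis.**

## I. Introduction

In collaborative machine learning, exchanging predictions is much cheaper than exchanging models. The `Air-CoKD` framework of Zhang, Zhang, Yang, Wen, and Wang [1] takes advantage of this by combining knowledge distillation (KD) with over-the-air computation (AirComp). Devices transmit class-wise probability vectors, called *logits*. The channel superposes them, and each device regularizes its training toward the noisy average.

The main theoretical result of [1], its Theorem 1, is a one-round recursion for the optimality gap of a device. The analysis leading to it deals with three difficulties:

- *The KL regularizer:* It is replaced by a quadratic upper bound, and the resulting surrogate is analyzed.
- *The knowledge gap:* The distance between local predictions and the ideal global logits is controlled separately from the channel error.
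- *The aggregation error:* Its MSE is expressed through powers, channels, and denoising factors.

All three can be bypassed, because the size of the KD gradient is controlled by the *length* of the received logits alone. The contributions of this paper are as follows.

1) We bound the KD gradient for every realization of the noise and the mini-batch, and insert this bound into a standard descent step. No comparison of losses, bound on the knowledge gap, or expansion of the MSE is needed.
2) Under the assumptions of [1] and for its whole range of learning rates, we obtain its Theorem 1 with smaller constants. The result holds for all settings when the error term is the exact MSE. It holds with the closed form of [1] when the mean gain is at most one, and hence for every output of Algorithm 2 of [1].
3) We show that the closed-form statement is false for arbitrary settings, so it cannot be proved without some restriction. We also obtain the non-convex bound of [1], with a necessary correction to its dependence on the learning rate.

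Section II discusses earlier work. Sections III and IV fix the losses and the system model. Section V states the bounds, Section VI gives the counterexamples, and Section VII concludes. The whole proof of the main theorem is in Appendices A and B.

## II. Related Works

Ahn et al. [2] studied federated distillation with analog aggregation. Yao et al. [3] analyzed KL-regularized local training under a lower bound on the predicted probabilities, and [1] follows them in passing to a quadratic bound. Hu et al. [4], [5] proved non-convex guarantees for over-the-air distillation with a quadratic regularizer. They track the regularized loss, which changes with the teacher, and assume that its gradient is bounded. The proof in [5] already uses the Jacobian bound and the fact that probability vectors have norm at most one.

Our descent step adapts Lemma 2 of Ajalloeian and Stich [6] on biased stochastic gradient descent (SGD) to a perturbation that is correlated with the sampling noise. Its convex and non-convex consequences follow Karimi et al. [7] and Ghadimi and Lan [8]. Perturbed-gradient arguments have also been applied to distillation from unreliable clients [9], [10], and the effect of correlated inputs on the AirComp MSE is known [11], [12]. These techniques are not new here. What we add is the reduction to the length of the received logits, its consequences for the bound of [1], and the counterexamples.

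The accepted manuscript of [1] available to us omits its appendices. Our comparison of proofs therefore refers to the route described in its Section V. No lemma of [1] is used below.

## III. Preliminaries

Fix a device $k$. Its data contain a set $\mathcal M_k$ of $M_k\ge1$ out of $M$ classes, and its base loss is $F_k:\mathbb R^q\to\mathbb R$. On input $\mathbf x$, the model $\mathbf w$ outputs a probability vector $\pi=\phi_k(\mathbf w,\mathbf x)\in\mathbb R^M$ with entries at least $\delta>0$. Vector norms are Euclidean, so every probability vector has norm at most one.

Let $\phi_y$ be the global logits for the label $y$ of $\mathbf x$, and let $\gamma_k>0$. The KD loss of this sample is one of

$$
\frac{\gamma_k}{2\delta}\|\phi_y-\pi\|^2\quad\text{(quadratic)},\qquad
-\frac{\gamma_k}{2}\sum_{l=1}^M[\phi_y]_l\log[\pi]_l\quad\text{(KL)}. \tag{1}
$$

**Remark 1.** *The first loss is the surrogate analyzed in [1]. The second is the part of $\frac{\gamma_k}{2}\mathbf{KL}(\phi_y\|\pi)$ that depends on $\mathbf w$. It has the same gradient as the KL regularizer, and it remains defined when noise moves $\phi_y$ out of the simplex.*

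## IV. System Model

### A. Local Model Update

Starting from a given $\mathbf w_k^0$, the device runs SGD on the sum of its base and KD losses. With a mini-batch $\{(\mathbf x_i,y_i)\}_{i=1}^B$, round $t$ reads

$$
\mathbf w_k^{t+1}=\mathbf w_k^t-\eta_t(\mathbf g^t+\zeta^t+\mathbf d^t). \tag{2}
$$

Here $\mathbf g^t=\nabla F_k(\mathbf w_k^t)$, the vector $\zeta^t$ is the sampling error of the base gradient, and $\mathbf d^t$ is the mini-batch KD gradient. Let $\pi_i=\phi_k(\mathbf w_k^t,\mathbf x_i)$, and let $\mathbf J_i\in\mathbb R^{M\times q}$ be its Jacobian in $\mathbf w$. The chain rule applied to (1) gives

$$
\mathbf d^t=\frac{\gamma_k}{\delta B}\sum_{i=1}^B\mathbf J_i^{\mathrm T}\mathbf r_i,\qquad
\mathbf r_i=\begin{cases}\pi_i-\phi^t_{y_i}&\text{(quadratic)},\\[2pt] -\frac{\delta}{2}\operatorname{diag}(\pi_i)^{-1}\phi^t_{y_i}&\text{(KL)}.\end{cases} \tag{3}
$$

### B. Logits Aggregation

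We omit the index $t$ when the round is clear. On subcarrier $m$, a set $\mathcal S_m$ of $s_m\ge1$ devices transmits probability vectors $\phi_{j,m}$ computed in the previous round. Device $j$ has power $p_{j,m}$ and channel $h_{j,m}$, and the server uses a denoising factor $\theta_m>0$. Define the effective gains and their mean by

$$
c_{j,m}=\frac{\sqrt{p_{j,m}}\,|h_{j,m}|}{\sqrt{\theta_m}},\qquad \bar c_m=\frac1{s_m}\sum_{j\in\mathcal S_m}c_{j,m}.
$$

As in [1, eq. (16)], the global logits are

$$
\phi_m=\mathbf u_m+\mathbf n_m,\qquad
\mathbf u_m=\frac1{s_m}\sum_{j\in\mathcal S_m}c_{j,m}\phi_{j,m},\qquad
\mathbf n_m=\frac{\mathbf z_m}{\sqrt{\theta_m}\,s_m}. \tag{4}
$$

The noise $\mathbf z_m\in\mathbb R^M$ has mean zero and power $\mathbb E\|\mathbf z_m\|^2=\sigma^2$. Remark 3 treats the convention in which $\sigma^2$ is the variance of each entry. A *transceiver setting* is a choice of the sets $\mathcal S_m$, the powers, and the denoising factors. Channels and settings are held fixed in all expectations.

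The error-free average is the probability vector $\widetilde\phi_m=s_m^{-1}\sum_{j\in\mathcal S_m}\phi_{j,m}$, and the aggregation error is $\mathbf e_m=\phi_m-\widetilde\phi_m$. In [1, eq. (31)], the MSE $\mathbb E\|\mathbf e_m\|^2$ is identified with

$$
\Omega_m=\frac1{s_m^2}\sum_{j\in\mathcal S_m}(c_{j,m}-1)^2+\frac{\sigma^2}{\theta_ms_m^2}. \tag{5}
$$

The two quantities differ in general, since (5) has no cross terms between devices. We therefore treat both. We also write $\widehat\Omega_m$ for (5) with the factor $1/s_m^2$ in front of the sum replaced by $1/s_m$.

In round $0$ no logits have been aggregated yet, so $\mathbf d^0$ and all aggregation error terms are taken to be zero.

## V. Convergence Analysis

We use the assumptions of [1]. Assumptions 1 and 4 are written in their standard form, with the gradient at the base point $\mathbf w$. (In [1, eqs. (22), (27)] it is printed at the other point.)

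**Assumption 1.** *(Smoothness) $\nabla F_k$ is $L$-Lipschitz, so that for all $\mathbf v,\mathbf w$,*

$$F_k(\mathbf v)\le F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\tfrac L2\|\mathbf v-\mathbf w\|^2 .$$

**Assumption 2.** *(Bounded Variance) $\mathbb E[\zeta^t\mid\mathbf w_k^t]=0$ and $\mathbb E\|\zeta^t\|^2\le\mu_k^2/B$. This holds for $B$ independent unbiased sample gradients of variance at most $\mu_k^2$.*

**Assumption 3.** *(Output Bounds) Every output $\pi_i$ has entries at least $\delta$, and its Jacobian $\mathbf J_i$ has operator norm at most $G$.*

Throughout, we write

$$\kappa=\gamma_kG/\delta,\qquad F_k^*=\inf F_k,\qquad \Delta^t=\mathbb E[F_k(\mathbf w_k^t)-F_k^*].$$

### A. Upper Bound of the KD Gradient

The channel enters the proof only through

$$\varepsilon_m=\max\{\|\phi_m\|-1,\,0\},$$

the distance from the received logits to the unit ball.

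**Lemma 1.** *Under Assumption 3, for either loss in (1) and for every realization,*

$$
\|\mathbf d^t\|^2\le\kappa^2\Big(8+2\sum_{m\in\mathcal M_k}(\varepsilon_m^t)^2\Big). \tag{6}
$$

*Proof.* See Appendix A. □

### B. Convergence Bounds

*1) Convex case:* Here one more assumption is made.

**Assumption 4.** *(Strong Convexity) For some $\rho>0$ and all $\mathbf v,\mathbf w$,*

$$F_k(\mathbf v)\ge F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\tfrac\rho2\|\mathbf v-\mathbf w\|^2 .$$

With $W_m^t$ standing for the error term on subcarrier $m$, the coefficients in [1, eqs. (29), (30)] can be written as

$$
\begin{aligned}
A_k^t&=1-\rho\eta_t\big(\tfrac12-L\eta_t\big),\\
C_k^t&=L\eta_t^2\frac{\mu_k^2}{B}+(1+2L\eta_t)M_k\,\eta_t\kappa^2\Big(4+2\sum_{m\in\mathcal M_k}W_m^t\Big).
\end{aligned} \tag{7}
$$

Our counterpart of $C_k^t$ is

$$
R_k^t=L\eta_t^2\frac{\mu_k^2}{B}+\eta_t\kappa^2\Big(4+\sum_{m\in\mathcal M_k}\mathbb E(\varepsilon_m^t)^2\Big). \tag{8}
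$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\eta_t\le\frac1{2L}$. For either loss in (1) and every transceiver setting,*

$$
\Delta^{t+1}\le(1-\rho\eta_t)\Delta^t+R_k^t. \tag{9}
$$

*Moreover, $R_k^t\le C_k^t$, and hence the bound of [1, Theorem 1],*

$$
\Delta^{t+1}\le A_k^t\Delta^t+C_k^t, \tag{10}
$$

*holds in each of the following cases:*

- *(a) $W_m^t=\mathbb E\|\mathbf e_m^t\|^2$ is the exact MSE, and the setting is arbitrary.*
- *(b) $W_m^t=\Omega_m^t$ is the closed form (5), and $\bar c_m^t\le1$ for all $m\in\mathcal M_k$.*
- *(c) $W_m^t=\widehat\Omega_m^t$, and the setting is arbitrary.*

*Proof.* See Appendix B. □

Compared with (10), the recursion (9) removes the factor $(1+2L\eta_t)M_k$ from the distillation terms. It also contracts at $\eta_t=\frac1{2L}$, where $A_k^t=1$.

**Remark 2.** *Case (b) covers every output of Algorithm 2 of [1], because both its denoising step and its power step enforce $\bar c_m\le1$. Put $v_j=\sqrt{p_{j,m}}|h_{j,m}|$ for $j\in\mathcal S_m$. The denoising step [1, eq. (41)] sets $\sqrt{\theta_m}=(\sigma^2+\sum_jv_j^2)/\sum_jv_j$, so the Cauchy-Schwarz inequality gives*

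$$\bar c_m=\frac{(\sum_jv_j)^2}{s_m(\sigma^2+\sum_jv_j^2)}\le1 .$$

*The power step, which ends each iteration, minimizes $\sum_m\Omega_m$ subject to upper limits on the powers. At a minimizer every $c_{j,m}\le1$, since otherwise lowering $p_{j,m}$ would be feasible and would reduce the objective.*

**Remark 3.** *If the noise has covariance $\sigma^2\mathbf I$, Theorem 1 applies with $M\sigma^2$ in place of $\sigma^2$ in (5), and case (a) is unchanged. If $G$ also bounds the Frobenius norm of the Jacobian, and the noise is independent of the current model and mini-batch, then (10) holds in case (b) without the factor $M$. This is verified in Appendix D.*

*2) Non-convex case:* Without Assumption 4, the same descent inequality controls the gradients.

**Theorem 2.** *Let Assumptions 1–3 hold, with $F_k^*>-\infty$ and $0<\eta_t\le\frac1{2L}$. For either loss in (1) and every transceiver setting,*

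$$
\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla F_k(\mathbf w_k^t)\|^2\le2\Delta^0+2\sum_{t=0}^{T-1}R_k^t. \tag{11}
$$

*In particular, for a constant rate $\eta$ and in each of the cases (a)–(c),*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_k(\mathbf w_k^t)\|^2\le\frac2{\eta T}\Big(\Delta^0+\sum_{t=0}^{T-1}C_k^t\Big). \tag{12}
$$

*Proof.* See Appendix C. □

At $\eta=\frac1{2L}$ the prefactor is $4L/T$. This gives the bound of [1, Theorem 2] for the local loss $F_k$, with the rounds numbered from the initial model.

## VI. Counterexamples to the Unrestricted Statements

Both examples use $q=B=1$ and the sample loss $w^2/2$. Thus $\zeta^t=0$, and Assumptions 1, 2, and 4 hold with $L=\rho=\mu_k=1$.

### A. The Gain Condition in Case (b) Cannot Be Omitted

Let $M=2$, $\gamma_k=1$, $\eta_t=\frac12$, and

$$\phi_k(w,x)=\Big(\tfrac12+\tfrac14\sin(w+x),\ \tfrac12-\tfrac14\sin(w+x)\Big)$$

on all devices. Assumption 3 holds with $\delta=\frac14$ and $G^2=\frac18$, so $\kappa^2=2$.

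Device $k$ holds one sample of class 1, with $x=0$. The set $\mathcal S_1$ consists of $10^4$ other devices, each holding one sample of class 1 whose input satisfies $\sin x=1$. Class 2 is held by a further device and plays no role. Take all powers, channel magnitudes, and $\sigma$ equal to $1$, and take $\theta_1=10^{-4}$. Every gain on subcarrier 1 is then $100$, and

$$\Omega_1=\frac{99^2+1}{10^4}<1 .$$

Start all models at $0$. Round 0 leaves them there, so $\Delta^1=0$. With $W_1=\Omega_1$, the right side of (10) at $t=1$ is $\frac14+2(4+2\Omega_1)<13$.

In that round, device $k$ has $\pi=(\frac12,\frac12)$ and $\mathbf J=(\frac14,-\frac14)^{\mathrm T}$, while $\mathbb E\phi_1=(75,25)$. By (3), $\mathbb E\mathbf d^1$ equals $-50$ for the quadratic loss and $-12.5$ for the KL loss. The next iterate is $-\mathbf d^1/2$, so the left side of (10) is at least $12.5^2/8>19$. Hence (10) fails for both losses.

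### B. The Prefactor in (12) Must Depend on the Learning Rate

In [1], the prefactor $4L/T$ is stated for all rates up to $\frac1{2L}$. Take $w_k^0=1$, any fixed setting, and a model output that does not depend on $w$. Then $\mathbf d^t=0$ and $w_k^t=(1-\eta)^t$. As $\eta\to0$, the mean squared gradient tends to $1$, while $\frac{4L}T(\Delta^0+\sum_tC_k^t)$ tends to $2/T$. That statement therefore fails for each $T\ge3$ and all sufficiently small $\eta$.

## VII. Conclusion

An `Air-CoKD` update is an SGD step on the base loss plus a perturbation controlled by the length of the received logits. Under the assumptions of [1], this observation gives its convergence bound with the exact MSE for all settings, and with its closed form for mean gains at most one. Like the original, the bound limits how much distillation can disturb local training. It does not show that distillation helps, which would require an assumption relating the data of different devices.

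## Appendix A: Proof of Lemma 1

For the quadratic loss, $\|\mathbf r_i\|\le1+\|\phi_{y_i}\|$ by the triangle inequality. For the KL loss, $\|\mathbf r_i\|\le\frac12\|\phi_{y_i}\|$, because the entries of $\pi_i$ are at least $\delta$. In both cases $\|\mathbf r_i\|\le2+\varepsilon_{y_i}$, so (3) gives

$$\|\mathbf d\|\le\kappa\Big(2+\max_{m\in\mathcal M_k}\varepsilon_m\Big).$$

Squaring and using $(a+b)^2\le2a^2+2b^2$ yields (6). □

## Appendix B: Proof of Theorem 1

Since $L\eta\le\frac12$, we have $\frac{L\eta^2}2\|\mathbf g+\mathbf d+\zeta\|^2\le\frac\eta2\|\mathbf g+\mathbf d\|^2+L\eta^2\|\zeta\|^2$. Assumption 1 applied to (2) therefore gives

$$
\begin{aligned}
F_k(\mathbf w_k^{t+1})-F_k(\mathbf w_k^t)
&\le-\eta\langle\mathbf g,\mathbf g+\mathbf d+\zeta\rangle+\tfrac\eta2\|\mathbf g+\mathbf d\|^2+L\eta^2\|\zeta\|^2\\
&=-\tfrac\eta2\|\mathbf g\|^2+\tfrac\eta2\|\mathbf d\|^2-\eta\langle\mathbf g,\zeta\rangle+L\eta^2\|\zeta\|^2 .
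\end{aligned}
$$

All terms are integrable, because the iterates have finite second moments by induction on (2). Taking expectations and using Assumption 2 and (6), we get

$$
\Delta^{t+1}\le\Delta^t-\tfrac{\eta_t}2\,\mathbb E\|\mathbf g^t\|^2+R_k^t. \tag{13}
$$

Minimizing both sides of Assumption 4 over $\mathbf v$ gives $\|\mathbf g^t\|^2\ge2\rho\,(F_k(\mathbf w_k^t)-F_k^*)$. Substituting this in (13) proves (9).

For (10), note that $1-\rho\eta_t\le A_k^t$. By (7) and (8), it then suffices to check that $\mathbb E\varepsilon_m^2\le2W_m$.

- (a) We have $\|\phi_m\|\le\|\widetilde\phi_m\|+\|\mathbf e_m\|\le1+\|\mathbf e_m\|$, so $\varepsilon_m\le\|\mathbf e_m\|$.
- (b) By (4), $\|\phi_m\|\le\bar c_m+\|\mathbf n_m\|$. If $\bar c_m\le1$, then $\mathbb E\varepsilon_m^2\le\mathbb E\|\mathbf n_m\|^2\le\Omega_m$.
- (c) The same inequality gives $\varepsilon_m^2\le2(\bar c_m-1)^2+2\|\mathbf n_m\|^2$ for any $\bar c_m$. By convexity, $(\bar c_m-1)^2\le s_m^{-1}\sum_j(c_{j,m}-1)^2$, so $\mathbb E\varepsilon_m^2\le2\widehat\Omega_m$. □

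## Appendix C: Proof of Theorem 2

Neither (13) nor the comparison $R_k^t\le C_k^t$ uses Assumption 4. Summing (13) over $t=0,\dots,T-1$ and using $\Delta^T\ge0$ gives (11). Dividing by $\eta T$ gives (12). □

## Appendix D: Verification of Remark 3

Write $\mathbf d=\mathbf d_0+\mathbf d_1$, where $\mathbf d_0$ is (3) with $\mathbf u_m$ in place of $\phi_m$. Since $\|\mathbf u_m\|\le\bar c_m\le1$, Appendix A gives $\|\mathbf d_0\|\le2\kappa$. The remainder is

$$\mathbf d_1=-\frac{\gamma_k}{\delta B}\sum_{i=1}^B\mathbf J_i^{\mathrm T}\mathbf D_i\mathbf n_{y_i},$$

where $\mathbf D_i$ is $\mathbf I$ or $\frac\delta2\operatorname{diag}(\pi_i)^{-1}$. Condition on the model and the mini-batch, and let $m=y_i$. The $i$-th summand then has second moment

$$\frac{\sigma^2}{\theta_ms_m^2}\,\|\mathbf D_i\mathbf J_i\|_{\mathrm F}^2\le G^2\,\Omega_m .$$

By convexity, $\mathbb E\|\mathbf d_1\|^2\le\kappa^2\sum_{m\in\mathcal M_k}\Omega_m$, and hence $\mathbb E\|\mathbf d\|^2\le\kappa^2(8+2\sum_{m\in\mathcal M_k}\Omega_m)$. Using this in place of (6) in Appendix B gives (10). □
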